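\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pp}{\mathsf p}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}

\title{The sample complexity of relative correlation matrix estimation\\ for semiparametric elliptical copulas}
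\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations are needed to estimate the $d\times d$ correlation matrix $\Sigma$ of an elliptical copula with unknown marginals so that every quadratic form is correct within a factor $1\pm\eps$. For Gaussian data the answer is of order $d/\eps^2$. We show that the copula model is polynomially harder. If the spectrum of $\Sigma$ lies in $[\lambda,\Lambda]$ with $1/d\le\lambda\le1/2$, every estimator needs $d\Lambda^{1-2\lambda}/(\lambda\eps)^2$ observations, up to logarithms. For small $\lambda$ this matches the bound of Wegkamp and Zhao for Kendall's tau. We then consider $r$ pervasive factors that explain at most a fraction $h$ of each variance. For $r$ and $1/\eps$ up to a power of $d$, we determine the sample complexity up to logarithms. It is $d/\eps^2$ if $h\le1/2$, and $d\,r^{(2h-1)/(1-h)}/\eps^2$ if $h>1/2$. A new data-driven estimator attains these orders, whereas Kendall's tau needs $d^2/(r\eps^2)$ observations.
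\end{abstract}

\section{Introduction}

\subsection{Background}

A random vector $X\in\RR^d$ with continuous marginals follows the \emph{semiparametric elliptical copula model} if its copula is that of an elliptical distribution. Neither the marginals nor the characteristic generator are known, and the parameter of interest is the copula correlation matrix $\Sigma$. We observe independent copies $X^1,\ldots,X^n$ of $X$. The difference of two independent copies of an elliptical vector is centered and elliptical \cite{LMS}, so that
\begin{equation}\label{eq:signs}
\sgn(X^1-X^2)\overset{d}{=}\sgn(Z),\qquad Z\sim N(0,\Sigma).
\end{equation}
This identity underlies the \emph{plug-in estimator} $\wh\Sigma=\sin(\frac\pi2\wh T)$, where $\wh T$ is the empirical Kendall's tau matrix. Wegkamp and Zhao \cite[Theorems 2.2 and 2.3]{WZ} proved that, with probability at least $1-2\alpha$,
\begin{equation}\label{eq:WZ}
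\|\wh\Sigma-\Sigma\|_2\le C\sqrt{\frac{\|\Sigma\|_2\,d\log(2d/\alpha)}{n}}+C\,\frac{d\log(2d/\alpha)}{n}.
\end{equation}
Han and Liu \cite{HL} obtained a similar bound independently. Together with \cite{BK,LHZ,MZ}, these results support the view that the copula model can replace the Gaussian model at no cost in the rate of convergence. Dirksen, Maly and Rauhut \cite{DMR} reach the same conclusion when only $\sgn(Z)$ is observed.

Wegkamp and Zhao leave open whether the factor $\|\Sigma\|_2$ in their bounds is needed. This factor is large in exactly the factor models that motivate their work. The Gaussian sample covariance matrix carries it too, but there it is harmless, because large errors occur only in directions of large variance. The distinction is captured by the \emph{relative loss}
\[
\ell(\Sigma',\Sigma)=\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_2 .
\]
A bound $\ell(\Sigma',\Sigma)\le\eps<1$ says that $(1-\eps)\Sigma\preceq\Sigma'\preceq(1+\eps)\Sigma$. It makes $\Sigma'$ positive definite, and it controls the inverse and the variance of every portfolio. These are the applications of \eqref{eq:WZ} that \cite{WZ} mentions first.

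In this loss, $Cd/\eps^2$ Gaussian observations suffice for every nonsingular $\Sigma$ \cite{Ver}. Tyler's estimator does as well, up to logarithms, for the shape matrix of an elliptical distribution \cite{FM}. For a Gaussian copula with unknown marginals and $\lambda_{\min}(\Sigma)$ bounded below, so does the normal-score matrix, as follows from \cite[Theorem 2.1]{TZ}. In contrast, \eqref{eq:WZ} calls for about $d\|\Sigma\|_2/\eps^2$ observations, which can be $d^2/\eps^2$.

\subsection{Proposed research}

We investigate whether this gap is due to the plug-in estimator or to the model. Both happen, and a sharp threshold separates the two cases. For a class $\cC$ of correlation matrices, let $n^*(\cC,\eps)$ be the least $n$ for which some, possibly randomized, estimator has loss at most $\eps$ with probability at least $2/3$, under every distribution in the model with $\Sigma\in\cC$.

In Section~\ref{sec:general}, we assume only that the spectrum of $\Sigma$ lies in $[\lambda,\Lambda]$. We prove a lower bound on $n^*$ that matches \eqref{eq:WZ} up to logarithms when $\lambda\le1/\log\Lambda$. For fixed $\lambda<1/2$, it shows that about $d^{2-2\lambda}$ observations can be necessary. The cause is a linear combination of the latent variables that their signs almost completely conceal. We determine how far this can go over all correlation matrices, and show that it cannot happen when $\lambda>1/2$.

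In Section~\ref{sec:factor}, we study factor models whose communalities are at most $h$. We construct a correction to the plug-in estimator and prove that it is minimax up to logarithms. It attains the Gaussian sample size when $h\le1/2$. When $h>1/2$, every estimator pays an explicit power of the number of factors. In both cases the correction improves on the plug-in estimator by a power of $d$.

We know of no earlier result that separates the elliptical copula model from the Gaussian model by a power of the dimension. The closest upper bounds for strong factors are those of Fan, Liao and Mincheva \cite{POET} and Fan, Liu and Wang \cite{FLW}. They assume a sparse residual structure and a linear factor model for the observations themselves, so they do not allow unknown marginal transformations.

Two limits of the results should be stated. First, our bounds on $n^*$ do not match for general $\Sigma$ with fixed $\lambda$, or for factor models in which $r$ or $1/\eps$ exceeds a power of $d$. Second, the lower bounds are minimax statements. They use Student copulas whose degrees of freedom decrease with $n$ and $d$, and they make no claim about a fixed generator. They do apply directly to one-bit and dichotomized Gaussian data.

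\subsection{Notation}

For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. We write $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row, and $\|\cdot\|_\infty$ for the largest absolute entry. Scalar functions act entrywise, and $\circ$ is the Hadamard product. All projectors are orthogonal. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\psi=2\Phi-1$. The standard bivariate normal density with correlation $s$ is $\varphi_s$.

The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They depend only on the parameters that the statement being proved declares fixed.

\section{Relative estimation of a general copula correlation matrix}\label{sec:general}

\subsection{Bounding the sample complexity}

Let $\cC(\lambda,\Lambda)$ be the set of $d\times d$ correlation matrices with spectrum in $[\lambda,\Lambda]$.

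\begin{theorem}\label{thm:general}
There are absolute constants $c,C$ such that, for $d\ge C$, $1/d\le\lambda\le1/2$, $9\le\Lambda\le d$ and $0<\eps\le1/26$,
\[
\frac{c}{\log^{15}d}\cdot\frac{d\,\Lambda^{1-2\lambda}}{\lambda^2\eps^2}
\;\le\; n^*\bigl(\cC(\lambda,\Lambda),\eps\bigr)\;\le\;
C\log d\cdot\frac{d\,\Lambda}{\lambda^2\eps^2}.
\]
The plug-in estimator attains the upper bound.
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf-general}.
\end{proof}

The upper bound restates \eqref{eq:WZ}, so the content of the theorem is the lower bound. We note three consequences.
\begin{enumerate}
\item If $\lambda\le1/\log\Lambda$, then $\Lambda^{-2\lambda}\ge e^{-2}$ and the bounds agree up to logarithms in all four parameters. The copula model then multiplies the Gaussian sample size by $\Lambda/\lambda^2$, and no estimator avoids the operator norm factor.
\item The effect does not require a nearly singular $\Sigma$. For fixed $\lambda<1/2$ and $\Lambda=d$, the lower bound is $d^{2-2\lambda}/\eps^2$ up to logarithms.
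\item The lower bound also holds for estimating $\Sigma^{-1}$ within $\eps/3$ in operator norm; see the remark after Proposition~\ref{prop:fano}. The same is true of Theorem~\ref{thm:lower}.
\end{enumerate}

\subsection{Bounding the variance retained by the signs}

The next theorem explains the exponent $1-2\lambda$. For $Z\sim N(0,\Sigma)$, let
\[
\omega(d,\lambda)=\inf_{\Sigma\in\cC(\lambda,d)}\ \inf_{v\ne0}\ \frac{\Var\bigl(\EE[v^TZ\mid\sgn(Z)]\bigr)}{\Var(v^TZ)} .
\]

\begin{theorem}\label{thm:retained}
Fix $\lambda\in(0,1)$. If $\lambda>1/2$, then $\omega(d,\lambda)\ge c$ for every $d$. If $\lambda\le1/2$ and $d\ge C$, then
\[
\frac{c}{\log d}\,d^{-(1-2\lambda)}\le\omega(d,\lambda)\le C\,d^{-(1-2\lambda)}\log^8d .
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf-retained}.
\end{proof}

Here is the reason for the threshold. Write $Z/\sqrt\lambda=w+\eta$ with $\eta\sim N(0,I)$ independent of $w$, so that $\Var(w_j)=(1-\lambda)/\lambda$. The sign of $Z_j$ has Fisher information about $w_j$ of order roughly $e^{-w_j^2/2}$. The reciprocal of this quantity is integrable exactly when $\lambda>1/2$. Below the threshold, the few largest $|w_j|$ dominate the error in any linear combination that involves them. The loss of information at large $|w_j|$ is familiar from one-bit matrix completion \cite{DPBW}, and comparisons of tails play a similar role in inverse weighting \cite{KT}.

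\section{Relative estimation in the factor model}\label{sec:factor}

Throughout this section, we fix $h\in(0,1)$ and $K\ge16/\{h(1-h)\}$, and we put
\[
\kappa=\frac{h}{1-h},\qquad \rho=r^{(\kappa-1)_+}.
\]
For $r\ge1$, let $\cF_r$ be the class of correlation matrices $\Sigma=\Theta^*+\Gamma^*$ such that
\begin{enumerate}
\item $\Theta^*$ is positive semidefinite of rank $r$, with nonzero eigenvalues in $[d/(Kr),Kd/r]$;
\item the communalities satisfy $\Theta^*_{jj}\le h$ for all $j$;
\item $K^{-1}I\preceq\Gamma^*\preceq KI$.
\end{enumerate}
This is the approximate factor model with pervasive factors \cite{CR,POET}. In \cite{WZ}, $\Gamma^*$ is diagonal. We assume neither diagonality nor sparsity.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
For $d\ge C$, $1\le r\le d/4$ and $0<\eps\le1/26$,
\[
n^*(\cF_r,\eps)\ge\frac{c}{\log^Cd}\cdot\frac{d}{\eps^2}\,\min\{r^\kappa,\,d/r\}^{(1-1/\kappa)_+}.
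\]
\end{theorem}

For $r\le d^{1-h}$, the last factor equals $\rho$. If $h>1/2$, the bound is largest at $r=d^{1-h}$, where it is $d^{2h}/\eps^2$ up to logarithms. The plug-in estimator is much worse than this bound when $r$ is small, whatever the value of $h$.

\begin{proposition}\label{prop:plugin}
For $1\le r\le d/8$, there is $\Sigma\in\cF_r$ with diagonal $\Gamma^*$ such that, for $X\sim N(0,\Sigma)$ and all $n\ge C$,
\[
\EE\,\ell(\wh\Sigma,\Sigma)\ge c\,d/\sqrt{rn}.
\]
\end{proposition}

Both results are proved in Section~\ref{sec:pf-lower}.

\subsection{Analysis of the corrected estimator: Construction}\label{sec:construction}

We use $3n$ observations. The first $n$ give the plug-in estimator $\wh\Sigma$. The others are paired as in \eqref{eq:signs} to give independent copies $S^1,\ldots,S^n$ of $S=\sgn(Z)$.

After rescaling, $S=\sgn(w+\eta)$, where $w=BF$ is the contribution of the factors $F$, and $\eta$ has a correlation matrix $R$ of bounded norm. Since $\EE[S\mid F]=\psi(w)$ is nonlinear, the factors create noise in directions orthogonal to the loadings $B$. This is what harms $\wh\Sigma$. We will estimate $F$ for each observation, subtract the conditional mean, and weight the residuals so that the error in $F$ cancels to first order.

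For $w\in\RR^d$, let $\Psi_w=\diag(\psi'(w))$, and define the matrix $H=H(w,R)$ by
\[
H_{jk}=4\int_0^{R_{jk}}(\varphi_s-\varphi_0)(w_j,w_k)\,ds\quad(j\ne k),\qquad H_{jj}=1-\psi(w_j)^2-\psi'(w_j)^2 .
\]
The derivative of a bivariate normal distribution function in its correlation is $\varphi_s$. Hence
\begin{equation}\label{eq:plackett}
\Cov\bigl(\sgn(w+\eta)\bigr)=\Psi_wR\Psi_w+H(w,R)\qquad\text{for fixed $w$ and }\eta\sim N(0,R).
\end{equation}
Put $\sigma=d^{-1/3}$ and $c_0=10^4$. The estimator is built in four steps.

\begin{enumerate}
\item \emph{Loadings.} Let $\wh r$ be the number of eigenvalues of $\wh\Sigma$ above $d^{3/4}$. Let the columns of $\wh L$ be the corresponding eigenvectors, multiplied by the square roots of the eigenvalues. Put $\wh\Gamma=\wh\Sigma-\wh L\wh L^T$ and
\[
\wh D=\diag(\wh\Gamma_{jj}^{1/2}),\qquad \wh B=\wh D^{-1}\wh L,\qquad \wh R=\wh D^{-1}\wh\Gamma\wh D^{-1}.
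\]
Let $P$ be the projector onto the range of $\wh B$, and let $\wh\kappa=\max\{1,(1+\sigma^2)\|\wh B\|_{2,\infty}^2\}$.

\item \emph{Weights.} Put $t_0^2=2\wh\kappa\log c_0$ and $t^2=2\wh\kappa\log(c_0\wh r)$. For $g\in\RR^{\wh r}$ and $\wh w=\wh Bg$, define
\[
\chi_0(g)=\diag\bigl(\min\{1,(t_0-|\wh w_j|)_+\}\bigr),\qquad
\chi(g)=\diag\bigl(\one\{|\wh w_j|\le t\}\bigr).
\]
Let $\Pi(g)$ be the projector onto $\{x:\chi(g)x=x,\ Px=0\}$, and let
\[
\cG=\{g:\tr[P(I-\chi(g))]\le1/2\}.
\]
Let $G^*\sim N(0,(1+\sigma^2)I_{\wh r})$. Let $Q$ project onto the sum of the range of $P$ and the eigenspaces of $\EE[\chi_0(G^*)P\chi_0(G^*)]$ with eigenvalues above $\sigma^2$. Set
\[
N(g)=\one_\cG(g)\bigl\{(I-Q)\chi_0(g)+Q\,\Pi(g)\bigr\},\qquad A(g)=N(g)\Psi_{\wh w}^{-1},
\]
and $\cT(Y)=\EE[N(G^*)YN(G^*)^T]$ for symmetric $Y$ with $PY=0$. Both expectations are over $G^*$ alone.

\item \emph{Factor scores.} Let $\wh F^i$ be the unique solution $x$ of $x+\wh B^T\psi(\wh Bx)=\wh B^TS^i$. Put $G^i=\wh F^i+\sigma\xi^i$, where the $\xi^i\sim N(0,I_{\wh r})$ are drawn independently.

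\item \emph{Residual correlation.} Let $y(S,g)=A(g)\{S-\psi(\wh Bg)\}$, $\bar y=y\,\one\{|Qy|^2\le d\}$, and
\[
W(S,g)=\bar y\bar y^T-A(g)H(\wh Bg,\wh R)A(g)^T,\qquad
\wt R=\cT^{-1}\Bigl(\frac1n\sum_{i=1}^nW(S^i,G^i)\Bigr).
\]
The \emph{corrected estimator} $\wt\Sigma$ is $\wh L\wh L^T+\wh D\wt R\wh D$ with its diagonal reset to one.
\end{enumerate}
If a step is undefined, we put $\wt\Sigma=I$.

The two cutoffs have different purposes. With high probability, the coordinates below $t$ determine all the factors, so $\Pi$ can cancel the error in the scores without losing a direction. Their weights inflate the variance by about $\rho$. Outside the range of $Q$, the constant cutoff $t_0$ is enough. Since $Q$ has small rank, the factor $\rho$ enters the sample size once rather than twice.

Several ingredients are borrowed. Step 1 is the principal component step of \cite{POET}. Probit models with estimated factors are studied in \cite{CFW}. First-order cancellation of a nuisance parameter is Neyman orthogonality, as in \cite{DML}. The noise in Step 3 masks the dependence of $\wh F$ on $\eta$, much as in the Gaussian mechanism of differential privacy \cite{DR}.

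\subsection{Analysis of the corrected estimator: Main result}

\begin{theorem}\label{thm:upper}
There are $a_0\in(0,1-h]$ and $C$, depending only on $h$ and $K$, with the following property. Let $d\ge C$, $1\le r\le d^{a_0}$ and $n\ge d\log d$. Under every distribution in the model with $\Sigma\in\cF_r$, with probability at least $1-1/d$,
\[
\ell(\wt\Sigma,\Sigma)\le C\log(2r)\sqrt{\frac{\rho\,d\log d}{n}}+d^{-1/7}.
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf-upper}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} immediately give the sample complexity.

\begin{corollary}
Let $d\ge C$, $1\le r\le d^{a_0}$ and $2d^{-1/7}\le\eps\le1/26$. Up to powers of $\log d$,
\[
n^*(\cF_r,\eps)=
\begin{cases}
d/\eps^2,& h\le1/2,\\[2pt]
d\,r^{(2h-1)/(1-h)}/\eps^2,& h>1/2.
\end{cases}
\]
\end{corollary}

Thus the factor $\|\Sigma\|_2\asymp d/r$ in \eqref{eq:WZ} is replaced by $\rho$, and this is optimal. With a single factor, the sample size drops from order $d^2$ to order $d\log d$ for every $h<1$.

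\medskip
\emph{Remark.} The estimator does not use $r$, $h$ or $K$. Apart from the two expectations in Step 2, it involves linear algebra, bivariate normal probabilities and a strongly convex program. An error of $1/d$ in operator norm in either expectation changes only the constants in the proof. Monte Carlo integration therefore gives a polynomial running time. We have not optimized the constants or the exponents of the logarithms.

\section{Proofs for Section~\ref{sec:general}}

We first reduce the copula model to sign data. We then construct a direction that the signs conceal, and apply Fano's inequality.

\subsection{Reduction to signs}

\begin{lemma}\label{lem:reduction}
If $n=n^*(\cC,\eps)$ is finite, then some randomized estimator based on $n$ independent copies of $\sgn(Z)$ has loss at most $\eps$ with probability at least $0.6$, for every $\Sigma\in\cC$.
\end{lemma}

\begin{proof}
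Let $Z^i\sim N(0,\Sigma)$ and $V_i\sim(\nu/\chi^2_\nu)^{1/2}$ be independent, and let $b$ be large. Divide $\RR$ into cells of length $b^2$, with a uniformly random offset. Let $\tau_{jk}$ be independent and uniform on $[0,b]$. Define $T_j$ to equal $\tau_{jk}$ on the $k$th cell, except on its initial segment of length $2b$, where $T_j$ interpolates linearly from $\tau_{j,k-1}$. Then $T_j$ is bounded and $\frac12$-Lipschitz. Hence $f_j(x)=x\exp\{T_j(\log|x|)\}$, with $f_j(0)=0$, is an increasing homeomorphism. Given $f_1,\dots,f_d$, the data $X^i_j=f_j(V_iZ^i_j)$ are a sample from the model with a Student copula. So an optimal estimator succeeds with probability at least $2/3$ after averaging over the $f_j$.

Consider the event that the $\log V_i$ lie in distinct cells, at distance at least $3b$ from the endpoints, and that $|\log|Z^i_j||\le\sqrt b$ for all $i,j$. Its complement has probability at most
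\[
n^2\,\PP\{|\log(V_1/V_2)|\le b^2\}+6n/b+nd\,\PP\{|\log|Z_1^1||>\sqrt b\}.
\]
On this event, $X^i_j=\sgn(Z^i_j)V_i\exp(\log|Z^i_j|+\tau'_{ij})$, where the $\tau'_{ij}$ are conditionally independent and uniform on $[0,b]$. Deleting the terms $\log|Z^i_j|$ changes the conditional law by at most $nd/\sqrt b$ in total variation. The resulting array can be simulated from the signs, without knowing $\Sigma$.

For $\nu\le2$, the density of $\log\chi^2_\nu$ is at most $1/\Gamma(\nu/2)$, which tends to zero with $\nu$. Taking first $b$ large and then $\nu$ small makes the total error less than $1/15$.
\end{proof}

\subsection{A direction concealed by the signs}

A \emph{block} with parameters $(k,m,\kappa)$ is the Gaussian vector
\begin{equation}\label{eq:block}
\bar Z_{ai}=w_a+\frac{\zeta}{\sqrt{km}}+\eta_{ai},\qquad w_a=\sqrt\kappa\,(g_a-\bar g),\qquad 1\le a\le k,\ 1\le i\le m.
\end{equation}
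Here $\zeta$, the $g_a$ and the $\eta_{ai}$ are independent standard normal variables, and $\bar g$ is the mean of the $g_a$. Since $\sum_aw_a=0$, the constant unit vector $v$ is an eigenvector of $\Cov(\bar Z)$ with eigenvalue $2$. For $k\ge2$ and $\kappa\ge1$, the spectrum lies in $[1,1+\kappa m]$ and the common variance lies in $[1+\kappa/2,1+\kappa]$.

Let $J\le1$ be the squared maximal correlation between $\zeta$ and $S=\sgn(\bar Z)$. It is the least constant with $\Var(\EE[\phi(S)\mid\zeta])\le J\Var(\phi(S))$ for all $\phi$. By taking adjoints, it is also the least constant with $\Var(\EE[f(\zeta)\mid S])\le J\Var(f(\zeta))$ for all $f$.

\begin{lemma}\label{lem:hidden}
There are absolute constants $C_0,C$ with the following property. If $\kappa\ge1$, $3\le M\le\kappa m$ and $k=\lceil C_0M^{1/\kappa}\log^2M\rceil$, then
\[
J\le CM^{1/\kappa-1}\log^5M .
\]
\end{lemma}

\begin{proof}
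Condition on $s=\zeta/\sqrt{km}$ and put $z_b=w_b+s$. We bound the Fisher information $\mathcal I(s)$ that $S$ carries about $s$. By symmetry we may take $s\ge0$. The idea is to reveal all the $z_b$ except a large one, whose signs say little about it.

Put $t=\sqrt{2\log M}$ and $\beta=t\log(kM)/\sqrt\kappa$. Draw an index $a$ with probability $\pi_a=e^{\beta z_a}/\sum_be^{\beta z_b}$, and reveal $a$ and $(z_b)_{b\ne a}$ along with $S$. This can only increase the information. The density of the enlarged observation is a constant multiple of
\[
\exp\Bigl(-\frac1{2\kappa}\sum_b(z_b-s)^2\Bigr)\,\pi_a\prod_{b,i}\Phi(S_{bi}z_b),\qquad z_a=ks-\sum_{b\ne a}z_b .
\]
Since $\sum_bw_b=0$, its logarithmic derivative in $s$ is
\[
k\Bigl\{-\frac{w_a}{\kappa}+\beta(1-\pi_a)+\sum_{i=1}^m\frac{S_{ai}\varphi(z_a)}{\Phi(S_{ai}z_a)}\Bigr\}.
\]
Given $a$ and $z$, the terms of the last sum are independent and centered. Their variance is $\iota(z_a)$, where $\iota(x)=\varphi(x)^2/\{\Phi(x)\Phi(-x)\}\lesssim(1+|x|)e^{-x^2/2}$. Also $\EE\max_bw_b^2\lesssim\kappa\log k\lesssim\kappa\log M$. Therefore
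\begin{equation}\label{eq:fisher}
\mathcal I(s)\lesssim k^2\bigl\{\kappa^{-1}\log^3M+m\,\EE\,\iota(w_a+s)\bigr\}.
\end{equation}

We have $w_a\ge t$ unless one of the following events occurs:
\[
\bar g>1/t,\qquad \max_bg_b<t/\sqrt\kappa+2/t,\qquad w_a<\max_bw_b-\sqrt\kappa/t .
\]
Their probabilities are at most $e^{-k/(2t^2)}$, $\exp(-ckM^{-1/\kappa}/t)$ and $ke^{-\beta\sqrt\kappa/t}$, respectively. Each is at most $1/M$ if $C_0$ is large. Hence $\EE\,\iota(w_a+s)\lesssim t/M$. As $M\le\kappa m$, \eqref{eq:fisher} gives $\mathcal I(s)\lesssim k^2mM^{-1}\log^3M$.

By the Cauchy--Schwarz inequality, $(\frac{d}{ds}\EE[\phi(S)\mid s])^2\le\mathcal I(s)\,\EE[\phi(S)^2\mid s]$. The Gaussian Poincar\'e inequality, with $\Var(s)=1/(km)$, now yields $J\le\sup_s\mathcal I(s)/(km)\lesssim kM^{-1}\log^3M$.
\end{proof}

\subsection{The testing argument}

Take blocks $0,1,\dots,q$, where $q\ge2$ and blocks $1,\dots,q$ share their parameters. Denote their shift variables by $\zeta_0,\dots,\zeta_q$ and their constant unit vectors by $v_0,\dots,v_q$. Let $J_0$ and $J_1$ be the values of $J$ for blocks $0$ and $1$. Any further coordinates are Gaussian with unit variance, and independent of the blocks.

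Let $\eps\le1/26$ and $\theta=13\eps$. For $u\in\RR^q$ with $|u|\le1$, set $\Cov(\zeta_0,\zeta_l)=\theta u_l$ for $l\ge1$, and keep all other underlying variables independent. The covariance matrix is then
\[
\bar\Sigma_u=\bar\Sigma_0+\theta\sum_{l=1}^qu_l(v_0v_l^T+v_lv_0^T).
\]
Its diagonal does not depend on $u$. Let $\Sigma_u$ be the corresponding correlation matrix. The next argument follows a pattern known from distributed correlation estimation \cite{HLPS}.

\begin{proposition}\label{prop:fano}
If $\cC$ contains every $\Sigma_u$, then $n^*(\cC,\eps)\ge cq/(J_0J_1\eps^2)$ for an absolute constant $c$.
\end{proposition}

\begin{proof}
Let $\PP_u$ be the law of the sign vector. Write $S_0$ for the signs of block $0$, and $S'$ for those of the other blocks. Let $u\ne0$, put $\zeta'=\sum_lu_l\zeta_l/|u|$, and let $p_i$ be the orthonormal Hermite polynomials. Mehler's formula gives
\[
\frac{d\PP_u}{d\PP_0}-1=\sum_{i\ge1}(\theta|u|)^i\,\EE_0[p_i(\zeta_0)\mid S_0]\;\EE_0[p_i(\zeta')\mid S'] .
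\]
The two conditional expectations are independent under $\PP_0$. Their second moments are at most $J_0$ and $J_1$, because the maximal correlation of a product of independent pairs is the largest of the individual ones \cite{Wit}. Since $\theta\le1/2$,
\[
\mathrm{KL}(\PP_u\,\|\,\PP_0)\le\chi^2(\PP_u\,\|\,\PP_0)\le4\theta^2J_0J_1 .
\]

The loss is unchanged when both matrices are rescaled by the same diagonal matrix. The span of $v_0,\dots,v_q$ is invariant under $\bar\Sigma_u$, and $\bar\Sigma_u\preceq3I$ on it. Suppose that one matrix has loss at most $\eps$ for both $\Sigma_u$ and $\Sigma_{u'}$. Then $\theta|u-u'|=\|\bar\Sigma_u-\bar\Sigma_{u'}\|_2\le6\eps$, so $|u-u'|<1/2$.

By volume, the unit ball contains $2^q$ points at mutual distance at least $1/2$. The estimator of Lemma~\ref{lem:reduction} identifies the true one with probability at least $0.6$. Fano's inequality gives $0.6\,q\log2\le4n^*\theta^2J_0J_1+\log2$.
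\end{proof}

\emph{Remark.} All variances are at least one, so
$\|\Sigma_u^{-1}-\Sigma_{u'}^{-1}\|_2\ge\|\bar\Sigma_u^{-1}-\bar\Sigma_{u'}^{-1}\|_2\ge\theta|u-u'|/9$.
The proof therefore also applies to estimating $\Sigma^{-1}$ within $\eps/3$ in operator norm.

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:pf-general}

The upper bound follows from \eqref{eq:WZ} with $\alpha=1/6$ and $\ell(\wh\Sigma,\Sigma)\le\|\wh\Sigma-\Sigma\|_2/\lambda$.

For the lower bound, put $\kappa=(1-\lambda)/\lambda$. Then $1\le\kappa\le d$, $\kappa\asymp1/\lambda$ and $\kappa^{1/\kappa}\le2$. For block $0$, apply Lemma~\ref{lem:hidden} with
\[
m=\max\bigl\{3,\lfloor(\Lambda/\log^3d)^{1-\lambda}\rfloor\bigr\},\qquad M=\kappa m .
\]
This block has $km\lesssim m^{1/(1-\lambda)}\log^2d$ coordinates, which is at most $d/2$ for large $d$. Since $(1-\lambda)(1-1/\kappa)=1-2\lambda$,
\begin{equation}\label{eq:J0}
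J_0\lesssim\lambda\,\Lambda^{-(1-2\lambda)}\log^8d .
\end{equation}
For the other blocks, use groups of size $3$ and $M=3\kappa$. Each has $O(\log^2d)$ coordinates, so we can fit $q\gtrsim d/\log^2d$ of them, and $J_1\lesssim\lambda\log^5d$. Fill the remaining coordinates with independent standard normal variables.

We have $I\preceq\bar\Sigma_u\preceq\frac54\bar\Sigma_0$, and all variances are at most $1+\kappa=1/\lambda$. The bounds after \eqref{eq:block} give $\|\Sigma_0\|_2\le2m$. Hence $\lambda I\preceq\Sigma_u\preceq3mI\preceq\Lambda I$, and Proposition~\ref{prop:fano} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:retained}}\label{sec:pf-retained}

For the upper bound, take block $0$ above with $\Lambda=d$. Since $\EE[\zeta\mid\bar Z]=v^T\bar Z/2$, we have $\Var(\EE[v^T\bar Z\mid S])\le4J_0$, while $\Var(v^T\bar Z)=2$. Now use \eqref{eq:J0}.

For the lower bounds, let $\Sigma\succeq\lambda I$ and $\Theta=\Sigma/\lambda-I$, so that $\Theta_{jj}=\kappa:=(1-\lambda)/\lambda$. Write $\bar Z=Z/\sqrt\lambda=w+\eta$, where $w=\Theta^{1/2}g$ and $g,\eta$ are independent standard normal vectors. Consider the location family
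\[
p_s(\mu)=\PP\{\sgn(\bar Z+\mu)=s\}=\EE\prod_j\Phi\bigl(s_j(w_j+\mu_j)\bigr).
\]
Its score at $\mu=0$ is $(\Theta+I)^{-1}\EE[\bar Z\mid S]$. Let $\mathcal I=-\EE\nabla^2\log p_S(0)$ be its information matrix. To prove $\omega\ge\gamma$, it therefore suffices to show that $\mathcal I\succeq\gamma(\Theta+I)^{-1}$.

Apply the Brascamp--Lieb inequality \eqref{eq:BL} to $|g|^2/2-\sum_j\log\Phi(s_j(w_j+\mu_j))$. The Schur complement at $\mu=0$ is $(\Theta+\Xi^{-1})^{-1}$, where $\Xi=\diag(-(\log\Phi)''(s_jw_j))$. Since $-(\log\Phi)''(x)\ge ce^{-x^2/2}$, averaging over $S$ gives
\begin{equation}\label{eq:info}
\mathcal I\succeq\EE\bigl[(\Theta+CY)^{-1}\bigr],\qquad Y=\diag(e^{w_j^2/2}).
\end{equation}
If $\lambda>1/2$, then $\kappa<1$ and $\EE Y=(1-\kappa)^{-1/2}I$. Convexity of the matrix inverse proves the first claim.

Now let $\lambda\le1/2$. If $\kappa\ge1$ and $V$ is a centered normal variable with variance at most $\kappa$, then
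\begin{equation}\label{eq:truncated}
\PP\{|V|>t\}\le e^{-t^2/(2\kappa)},\qquad
\EE\bigl[e^{V^2/2}\one\{|V|\le t\}\bigr]\le1+\tfrac12t^2e^{t^2(1-1/\kappa)/2}.
\end{equation}
The second bound follows by integrating the first against $xe^{x^2/2}\,dx$ over $[0,t]$. Take $t^2=2\kappa\lambda\log d$ and $\tau=d^{1-2\lambda}\log d$. The two bounds are then at most $d^{-\lambda}$ and $2\tau$.

Fix $\mu\ne0$ and put $x=(\Theta+\tau I)^{-1}\mu$. Let $z_j=x_j\one\{|w_j|>t\}$ and $u=x-z$. By Markov's inequality, with probability at least $1/2$,
\[
|z|_1\le6d^{1/2-\lambda}|x|,\qquad |z|^2\le6d^{-\lambda}|x|^2,\qquad u^TYu\le12\tau|x|^2 .
\]
On this event, and for large $d$,
\[
z^T(\Theta+\tau I)z\le\kappa|z|_1^2+\tau|z|^2\le\tau|x|^2/4\le x^T\mu/4 .
\]
It follows that $u^T\mu\ge x^T\mu/2$ and $u^T(\Theta+CY)u\lesssim x^T\mu$. Consequently,
\[
\mu^T(\Theta+CY)^{-1}\mu\ge\frac{(u^T\mu)^2}{u^T(\Theta+CY)u}\gtrsim x^T\mu\ge\tau^{-1}\mu^T(\Theta+I)^{-1}\mu .
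\]
Together with \eqref{eq:info}, this gives $\omega\gtrsim1/\tau$.\qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:plugin}}\label{sec:pf-lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m=\lfloor d/(4r)\rfloor$ and $M=\min\{m,(r/\log^3d)^\kappa\}$. In Proposition~\ref{prop:fano}, take $q=\lfloor d/2\rfloor$, and let each of the blocks $1,\dots,q$ be a single coordinate $\zeta_l+\eta_l$. We use only $J_1\le1$.

Suppose first that $\kappa>1$ and $M\ge3$. Let block $0$ be given by Lemma~\ref{lem:hidden}; then $k\le r$ for large $d$. Add $r-k+1$ independent groups of $m$ coordinates, each with one factor and all loadings equal to $\sqrt h$. This uses $(r+1)m\le d/2$ coordinates. Any coordinates left over are independent.

After normalization, let $\Theta^*$ be the covariance contributed by the $w_a$ and the added factors. It has rank $r$, nonzero eigenvalues in $[hm,2m]$, and diagonal at most $h$. The remainder $\Gamma^*$ has spectrum in $[\min\{1/2,1-h\},3]$. Thus $\Sigma_u\in\cF_r$, and
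\[
n^*(\cF_r,\eps)\gtrsim\frac{d\,M^{1-1/\kappa}}{\eps^2\log^5d},
\]
which implies the claim.

If $\kappa\le1$ or $M<3$, it suffices to prove $n^*\gtrsim d/\eps^2$. Let block $0$ be a single coordinate as well, add $r$ groups as above, and use $J_0\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Take $r$ independent one-factor groups of size $m=2\lfloor d/(8r)\rfloor$. All loadings equal $\sqrt h$, except on half of the first group, where they equal $\sqrt h/2$. The remaining coordinates, at least $d/2$ in number, are independent. Then $\Sigma\in\cF_r$.

Let $v$ be the unit vector on the first group that is proportional to $1$ where the loading is $\sqrt h$, and to $-2$ elsewhere. Then $\Theta^*v=0$, so $v^T\Sigma v\le1$ and
\[
\ell(\wh\Sigma,\Sigma)^2\ge\sum_k(\wh\Sigma v)_k^2,
\]
where $k$ runs over the independent coordinates.

For such $k$, $(\wh Tv)_k$ is a centered $U$-statistic with kernel bounded by $\sqrt m$. Its first Hoeffding projection is $\psi(Z_k)\,v^T\psi(Z)$. By the Schur product theorem,
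\[
\Cov(\psi(Z))=\tfrac2\pi\arcsin(\Sigma/2)\succeq c\,\Theta^*\circ\Theta^*\circ\Theta^*,
\]
and the quadratic form of the last matrix at $v$ is of order $m$. Hence $\EE(\wh Tv)_k^2\gtrsim m/n$. Hoeffding's inequality \cite{Hoe} gives $\EE(\wh Tv)_k^4\lesssim(m/n)^2$. With $|\sin x-x|\le|x|^3$, it also shows that $(\wh\Sigma v)_k-\frac\pi2(\wh Tv)_k$ has $L^4$ norm $O(\sqrt m\,n^{-3/2})$.

For $n\ge C$, the sum above therefore has mean at least $cdm/n$ and second moment at most $C(dm/n)^2$. The Paley--Zygmund inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

\subsection{Preliminaries}

Put $\Lambda=d/r$ and $\delta=\sqrt{d\log d/n}\le1$. The symbol $\pp$ denotes a factor of the form $C(r\log d)^C$, which may change from line to line. Only finitely many such factors occur. We choose $a_0\le\min\{1-h,1/5\}$ so small that all of them are at most $d^{1/50}$ for large $d$.

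We first pass to the principal component decomposition of $\Sigma$. By Weyl's inequality, its $r$ largest eigenvalues are of order $\Lambda$, and the others lie in $[1/K,K]$. Let $U$ hold the top $r$ eigenvectors. Write $\Sigma=LL^T+\Gamma$, where $LL^T=UU^T\Sigma$ and $L$ has $r$ columns. Then
\[
\Gamma L=0,\qquad K^{-1}(I-UU^T)\preceq\Gamma\preceq KI,\qquad \|U\|_{2,\infty}^2\lesssim1/\Lambda ,
\]
where the last bound uses $\Sigma_{jj}=1$. For $x=(I-UU^T)e_j$,
\[
\Gamma_{jj}=x^T\Sigma x\ge x^T\Gamma^*x\ge1-h-C\Lambda^{-1/2}.
\]
Define $D=\diag(\Gamma_{jj}^{1/2})$, $B=D^{-1}L$ and $R=D^{-1}\Gamma D^{-1}$. These bounds imply
\begin{equation}\label{eq:BR}
\|B\|_{2,\infty}^2\le\kappa+C\Lambda^{-1/2},\qquad\|R\|_2\lesssim1,\qquad\max_{j\ne k}|R_{jk}|\le1-\frac1{2K}.
\end{equation}

\begin{lemma}\label{lem:pilot}
With probability at least $1-1/(2d)$, we have $\wh r=r$ and, after multiplying $L$ on the right by an orthogonal matrix,
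\begin{align*}
\|\wh L-L\|_2+\|\wh B-B\|_2+\|\wh R-R\|_{2,\infty}&\lesssim\delta,\\
\|\wh D-D\|_2+\|\wh B-B\|_{2,\infty}+\|\wh R-R\|_\infty&\lesssim\delta/\sqrt\Lambda .
\end{align*}
\end{lemma}

\begin{proof}
Let $E=\wh\Sigma-\Sigma$. By \eqref{eq:WZ} and Hoeffding's inequality, $\|E\|_2\lesssim\delta\sqrt\Lambda$ and $\|E\|_\infty\lesssim\delta/\sqrt d$ with the stated probability. Then $\|E\|_{2,\infty}\lesssim\delta$ and $\wh r=r$, and the singular values of $\wh L$ are of order $\sqrt\Lambda$.

Put $V=\wh L(\wh L^T\wh L)^{-1}$, so that $\wh\Sigma V=\wh L$ and $V^T\wh\Sigma V=I$. As $\Gamma L=0$, we have $\Gamma V=\Gamma(\Gamma+E)V(\wh L^T\wh L)^{-1}$. Thus $\|\Gamma V\|_2\lesssim(\|\Gamma V\|_2+\delta)/\Lambda$, and so $\|\Gamma V\|_2\lesssim\delta/\Lambda$. With $O=L^TV$,
\[
\wh L=LO+\Gamma V+EV,\qquad\|O^TO-I\|_2=\|V^T(\Gamma+E)V\|_2\lesssim\delta/\sqrt\Lambda .
\]
So $O$ is within $C\delta/\sqrt\Lambda$ of an orthogonal matrix, which we absorb into $L$. Since $\|L\|_{2,\infty}\le1$, this gives $\|\wh L-L\|_2\lesssim\delta$ and $\|\wh L-L\|_{2,\infty}\lesssim\delta/\sqrt\Lambda$.

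It follows that $\wh\Gamma-\Gamma=E-(\wh L-L)\wh L^T-L(\wh L-L)^T$ has rows of norm $O(\delta)$ and entries of size $O(\delta/\sqrt\Lambda)$. The remaining bounds follow because $cI\preceq D\preceq I$.
\end{proof}

From now on, we condition on the first $n$ observations and assume these conclusions. The singular values of $\wh B$ are then of order $\sqrt\Lambda$. Also $\wh\kappa\le\max\{1,\kappa\}+C\Lambda^{-1/2}$, so
\begin{equation}\label{eq:t}
t^2\asymp\log(2r),\qquad e^{t^2}\le\pp,\qquad(c_0r)^{\wh\kappa-1}\lesssim\rho .
\end{equation}
By \eqref{eq:signs}, we may write one sign vector as $S=\sgn(w+\eta)$ with $w=BF$, where $F\sim N(0,I_r)$ and $\eta\sim N(0,R)$ are independent. Its score is $G=\wh F+\sigma\xi$. We realize $G^*$ as the \emph{oracle score} $F+\sigma\xi$, which is independent of $\eta$. Put $\Delta=B-\wh B$ and $R_\perp=(I-P)R(I-P)$.

\subsection{Properties of the weights}

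The $j$th column of $N(g)$ vanishes unless $|(\wh Bg)_j|\le t$. Hence, for every $g$,
\begin{equation}\label{eq:crude}
PN(g)=0,\qquad\|N(g)\|_2\le2,\qquad\|A(g)\|_2\le\pp,\qquad\|(I-Q)A(g)\|_2\lesssim1 .
\end{equation}
In particular, $|\bar y|^2\lesssim d$. The matrix $\EE[\chi_0P\chi_0]$ has trace at most $r$, so $\operatorname{rank}Q\le2rd^{2/3}$.

\begin{lemma}\label{lem:weights}
Let $v$ be a unit vector, $u=N(G^*)^Tv$ and $\wh w=\wh BG^*$. Then
\begin{enumerate}
\item[(a)] $\EE|u-v|^2\le1/100$ if $Pv=0$;
\item[(b)] $\EE|Pu|^2\le\sigma^2$;
\item[(c)] $\EE\sum_ju_j^2e^{\wh w_j^2/2}\lesssim\rho\log(2r)$;
\item[(d)] $\EE(u^T\Delta G^*)^2\lesssim\delta^2$.
\end{enumerate}
Moreover, $\cT$ is invertible, and $\|\cT^{-1}Y\|_2\le2\|Y\|_2$.
\end{lemma}

\begin{proof}
Put $v_0=(I-Q)v$, $v_1=(Q-P)v$ and $\bar\chi=I-\chi$. Then $u=\one_\cG(\chi_0v_0+\Pi v_1)$. Let the columns of $O$ be an orthonormal basis of the range of $P$. On $\cG$, we have $O^T\bar\chi O\preceq I/2\preceq O^T\chi O$ and $\Pi=\chi-\chi O(O^T\chi O)^{-1}O^T\chi$. Since $O^Tv_1=0$,
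\begin{equation}\label{eq:Pi}
\Pi v_1=\chi v_1+z,\qquad z=\chi O(O^T\chi O)^{-1}O^T\bar\chi v_1,\qquad|z|\le|\bar\chi v_1| .
\end{equation}
In particular, $|\Pi v_1-v_1|^2\le2|\bar\chi v_1|^2$ on $\cG$.

Each $\wh w_j$ is centered normal with variance at most $\wh\kappa$. Thus $\PP\{|\wh w_j|>t\}\le1/(c_0r)$ and $\PP\{|\wh w_j|>t_0-1\}\le0.0045$. Markov's inequality gives $\PP\{G^*\notin\cG\}\le2/c_0$. If $Pv=0$, then $v=v_0+v_1$, and
\[
(\EE|u-v|^2)^{1/2}\le2\sqrt{2/c_0}+\sqrt{0.0045}<1/10 .
\]
This proves (a). It also gives $|v^T(\cT Y-Y)v|=|\EE u^TYu-v^TYv|\le\|Y\|_2/4$. Since $\cT$ preserves the space of symmetric $Y$ with $PY=0$, the last assertion follows from a Neumann series.

Part (b) holds by the definition of $Q$, because $Pu=\one_\cG P\chi_0v_0$. For (c), split $u$ according to \eqref{eq:Pi}. By \eqref{eq:truncated}, the terms $\chi_0v_0$, $\chi v_1$ and $z$ contribute at most constant multiples of
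\[
e^{t_0^2/2},\qquad1+t^2(c_0r)^{\wh\kappa-1},\qquad e^{t^2/2}/(c_0r)=(c_0r)^{\wh\kappa-1},
\]
respectively. Now use \eqref{eq:t}.

For (d), the function $f(g)=v_0^T\chi_0(g)\Delta g$ is odd, and the cutoff in $\chi_0$ is $1$-Lipschitz. The Gaussian Poincar\'e inequality and Lemma~\ref{lem:pilot} give
\[
\EE f(G^*)^2\lesssim\|\Delta\|_2^2+\|\wh B\|_2^2\sum_jv_{0j}^2\,\EE(\Delta G^*)_j^2\lesssim\delta^2 .
\]
Also $\EE(v_1^T\Delta G^*)^2\lesssim\delta^2$. The remaining term is bounded by
\[
\EE\bigl[\one_\cG|\Pi v_1-v_1|^2|\Delta G^*|^2\bigr]\lesssim\delta^2\max_j\EE\bigl[|G^*|^2\one\{|\wh w_j|>t\}\bigr]\lesssim\delta^2\Bigl(1+\frac{r-1}{c_0r}\Bigr).
\]
The last step holds because $\wh w_j$ depends on only one direction of $G^*$.
\end{proof}

\subsection{Moment bounds with the oracle score}

We record two bounds on $H$. For $|s|\le1-1/(4K)$, the function $\varphi_s-\varphi_0$ and its gradient are uniformly $O(|s|)$. The rows of $R$ and $\wh R$ have bounded Euclidean norm. Bounding operator norms by absolute row sums, and using \eqref{eq:BR}, we get
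\begin{equation}\label{eq:H}
\|H(x,\wh R)\|_2\lesssim1,\qquad\|H(x,R)-H(x',R)\|_2\lesssim\|x-x'\|_\infty\qquad(x,x'\in\RR^d).
\end{equation}

\begin{lemma}\label{lem:oracle}
Let $y^*=y(S,G^*)$. For every unit vector $v$,
\[
\EE(v^Ty^*)^2\lesssim\rho\log(2r),\qquad\EE(v^Ty^*)^4\le\pp .
\]
Moreover, $\|\EE W(S,G^*)-\cT R_\perp\|_2\lesssim\delta\log(2r)+\pp d^{-1/6}$.
\end{lemma}

\begin{proof}
The event $\cB=\{|F|,|\xi|\le10\sqrt{r\log d}\}$ has probability at least $1-d^{-10}$. By \eqref{eq:crude} and \eqref{eq:H}, its complement contributes at most $\pp d^{-8}$ to each expectation below, so we work on $\cB$. Keep $u$ and $\wh w$ from Lemma~\ref{lem:weights}, and put $a=A(G^*)^Tv=\Psi_{\wh w}^{-1}u$. Then $|a|\le\pp$ and
\[
w-\wh w=\Delta G^*-\sigma B\xi,\qquad\|w-\wh w\|_\infty\le\pp\sigma .
\]
Write $v^Ty^*=a^T\{S-\psi(w)\}+\mu$, where $\mu=a^T\{\psi(w)-\psi(\wh w)\}$. The first term is centered given $(F,\xi)$.

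\emph{The conditional mean.} Taylor's theorem and $|a|_1\le\pp\sqrt d$ give
\[
\mu=u^T\Delta G^*-\sigma u^TB\xi+O(\pp d^{-1/6}).
\]
Here $|u^T\Delta G^*|\le\pp$. Since $B^Tu=\wh B^TPu+\Delta^Tu$, we also have $|\sigma u^TB\xi|\le\pp(d^{1/6}|Pu|+\sigma)$. Lemma~\ref{lem:weights}(b),(d) and $|u|\le2$ now yield
\begin{equation}\label{eq:mu}
\EE\mu^2\lesssim\delta^2+\pp d^{-1/3},\qquad\EE\mu^4\le\pp .
\end{equation}

\emph{The centered term.} We have $1-\psi(x)^2\le2e^{-x^2/2}$. If $u_j\ne0$, then $|\wh w_j|\le t$, and so $|w_j^2-\wh w_j^2|\le1$. By \eqref{eq:signconc},
\[
\Var(a^TS\mid F,\xi)\lesssim\sum_ju_j^2e^{\wh w_j^2/2},\qquad\EE\bigl[(a^T\{S-\psi(w)\})^4\mid F,\xi\bigr]\lesssim|a|^4 .
\]
With Lemma~\ref{lem:weights}(c) and \eqref{eq:mu}, this proves the two moment bounds. They imply $\PP\{|Qy^*|^2>d\}\le\pp d^{-1/3}$. By the Cauchy--Schwarz inequality, replacing $y^*$ by its truncation changes $\EE(v^Ty^*)^2$ by at most $\pp d^{-1/6}$.

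\emph{The bias.} By \eqref{eq:plackett} and \eqref{eq:H},
\[
\Var(a^TS\mid F,\xi)-a^TH(\wh w,\wh R)a=u^TRu+u^TYu+O(\pp\sigma).
\]
Here $Y_{jk}=0$ unless $j\ne k$ and $|\wh w_j|,|\wh w_k|\le t$, in which case
\[
Y_{jk}=\int_{\wh R_{jk}}^{R_{jk}}\Bigl(\frac{\varphi_s}{\varphi_0}(\wh w_j,\wh w_k)-1\Bigr)ds,\qquad
\frac{\varphi_s}{\varphi_0}(x,x')=\frac1{\sqrt{1-s^2}}\exp\frac{2sxx'-s^2(x^2+x'^2)}{2(1-s^2)} .
\]
If $|R_{jk}|\le t^{-2}$, then $|s|\le2t^{-2}$ throughout the integral, and the integrand is $O(t^2|s|)$. Each row has only $O(t^4)$ other entries, and for them the integrand is $O(e^{t^2})$. Therefore
\[
\sum_k|Y_{jk}|\lesssim t^2\sum_k(|R_{jk}|+|\wh R_{jk}|)\,|R_{jk}-\wh R_{jk}|+\pp\|\wh R-R\|_\infty\lesssim t^2\delta+\pp d^{-1/2},
\]
by the Cauchy--Schwarz inequality and Lemma~\ref{lem:pilot}. The same bound holds for $\|Y\|_2$. Finally, Lemma~\ref{lem:weights}(b) gives $\EE u^TRu=v^T(\cT R_\perp)v+O(\sigma)$. Adding $\EE\mu^2$ and the truncation error, and taking the supremum over $v$, completes the proof.
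\end{proof}

\subsection{Replacing the oracle score}

\begin{lemma}\label{lem:change}
Let $\phi(S,g)$ be bounded by $d^2$ in absolute value and vanish for $g\notin\cG$. Then
\[
|\EE\phi(S,G)-\EE\phi(S,G^*)|\le\pp d^{-1/6}\{\EE\phi(S,G^*)^2\}^{1/2}+Cd^{-8}.
\]
\end{lemma}

\begin{proof}
Let $\Upsilon(x)=x+\wh B^T\psi(\wh Bx)$. By the definition of $\wh F$,
\[
\Upsilon(\wh F)-\Upsilon(F)=\wh B^T\{S-\psi(w)\}+\wh B^T\{\psi(BF)-\psi(\wh BF)\}-F .
\]
By \eqref{eq:signconc} and Lemma~\ref{lem:pilot}, its norm is at most $\pp\sqrt\Lambda$ on an event $\cB'\subset\cB$ of probability at least $1-2d^{-10}$.

The Jacobian of $\Upsilon$ is positive definite everywhere. If $g\in\cG$ and $|x-g|\le2$, then
\[
\nabla\Upsilon(x)\succeq\psi'(t+2\wh\kappa^{1/2})\,\wh B^T\chi(g)\wh B\succeq(\Lambda/\pp)I .
\]
On $\cB'$, we have $|G-\wh F|=|G^*-F|\le1$. So if $G$ or $G^*$ lies in $\cG$, this bound holds on the unit ball around $\wh F$ or $F$. Integrating along the segment between these two points gives
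\[
(\Lambda/\pp)\min\{1,|\wh F-F|\}\le|\Upsilon(\wh F)-\Upsilon(F)|\le\pp\sqrt\Lambda .
\]
Hence the event $\cE=\{|\wh F-F|\le\pp d^{-1/2}\}$ occurs. Thus both $\phi(S,G)$ and $\phi(S,G^*)$ vanish on $\cB'\setminus\cE$, and the complement of $\cE$ contributes at most $Cd^{-8}$.

The event $\cE$ depends only on $(F,\eta)$. Given $(F,\eta)$, the laws of $G$ and $G^*$ are $N(\wh F,\sigma^2I)$ and $N(F,\sigma^2I)$. On $\cE$, their $\chi^2$ divergence is $\exp(|\wh F-F|^2/\sigma^2)-1\le\pp d^{-1/3}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Error bound for the corrected estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a unit vector $v$, apply Lemma~\ref{lem:change} to the two terms of $v^TWv$. The first is $(v^T\bar y)^2$, and the second is bounded by $\pp$. With Lemma~\ref{lem:oracle}, we obtain, for $\bar y=\bar y(S,G)$,
\[
\|\EE\bar y\bar y^T\|_2\lesssim\rho\log(2r),\qquad\|\EE W(S,G)-\cT R_\perp\|_2\lesssim\delta\log(2r)+\pp d^{-1/6}.
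\]
Since $|\bar y|^2\lesssim d$, we have $\|W\|_2\lesssim d$ and $\|\EE W^2\|_2\lesssim d\rho\log(2r)$. The matrix Bernstein inequality \eqref{eq:bernstein} and the bound on $\cT^{-1}$ show that, with probability at least $1-1/(2d)$,
\begin{equation}\label{eq:Rbound}
\|\wt R-R_\perp\|_2\lesssim\delta\sqrt\rho\,\log(2r)+\pp d^{-1/6}.
\end{equation}

Let $\Sigma'=\wh L\wh L^T+\wh D\wt R\wh D$. Then
\[
\Sigma'-\Sigma=(\wh L\wh L^T-LL^T)+(\wh DR\wh D-\Gamma)+\wh D(R_\perp-R)\wh D+\wh D(\wt R-R_\perp)\wh D .
\]
Multiply on both sides by $\Sigma^{-1/2}$. The matrices $\Sigma^{-1/2}$, $\Sigma^{-1/2}L$ and $\Sigma^{-1/2}\wh L$ have bounded norm, so the first two terms contribute $O(\delta)$. For the third, note that
\[
R-R_\perp=PR+(I-P)RP,\qquad \wh DP=\wh L(\wh B^T\wh B)^{-1}\wh B^T .
\]
It therefore contributes $O(\Lambda^{-1/2})$. Thus $\ell(\Sigma',\Sigma)$ obeys the bound in \eqref{eq:Rbound}.

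Finally, $|\Sigma'_{jj}-1|\le\ell(\Sigma',\Sigma)$, so resetting the diagonal multiplies the loss by at most $1+K$. Since $\pp d^{-1/6}\le d^{-1/7}$, the theorem follows.
\end{proof}

\appendix
\section{Three quoted inequalities}

\emph{The Brascamp--Lieb inequality} \cite[Theorem 4.2]{BL}. Let $f(\mu,g)$ be smooth with positive definite Hessian, and let $e^{-\bar f(\mu)}=\int e^{-f(\mu,g)}\,dg$. Suppose that two derivatives may be taken under the integral, as is the case in Section~\ref{sec:pf-retained}. Then
\begin{equation}\label{eq:BL}
\nabla^2\bar f(\mu)\succeq\int\bigl(f_{\mu\mu}-f_{\mu g}f_{gg}^{-1}f_{g\mu}\bigr)\,e^{\bar f(\mu)-f(\mu,g)}\,dg .
\end{equation}

\emph{The Gaussian H\"older inequality} \cite[Theorem 1]{CDP}. Let $\eta\sim N(0,R)$ for a correlation matrix $R\preceq pI$. Then $\EE\prod_jf_j(\eta_j)\le\prod_j\{\EE f_j(\eta_j)^p\}^{1/p}$ for nonnegative $f_j$. Let $S=\sgn(w+\eta)$ with $w$ fixed, and apply this to the functions $\exp\{a_j(S_j-\psi(w_j))\}$. Hoeffding's lemma and a second-order expansion at $a=0$ give, respectively,
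\begin{equation}\label{eq:signconc}
\EE e^{a^T\{S-\psi(w)\}}\le e^{\|R\|_2|a|^2/2},\qquad\Var(a^TS)\le\|R\|_2\sum_ja_j^2\{1-\psi(w_j)^2\}.
\end{equation}

\emph{The matrix Bernstein inequality} \cite[Theorem 1.4]{Tro}. Let $W_1,\dots,W_n$ be independent copies of a symmetric $d\times d$ matrix $W$ with $\|W\|_2\le b$, where $d\ge2$. With probability at least $1-1/(2d)$,
\begin{equation}\label{eq:bernstein}
\Bigl\|\frac1n\sum_{i=1}^nW_i-\EE W\Bigr\|_2\lesssim\sqrt{\frac{\|\EE W^2\|_2\log d}{n}}+\frac{b\log d}{n}.
\end{equation}

\begin{thebibliography}{99}\small

\bibitem{BK} Barber, R.F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} \textbf{46} 3422--3450.

\bibitem{BL} Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} \textbf{22} 366--389.

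\bibitem{CR} Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} \textbf{51} 1281--1304.

\bibitem{CFW} Chen, M., Fern\'andez-Val, I. and Weidner, M. (2021). Nonlinear factor models for network and panel data. \emph{J. Econometrics} \textbf{220} 296--324.

\bibitem{CDP} Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} \textbf{280} 643--689.

\bibitem{DML} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} \textbf{21} C1--C68.

\bibitem{DPBW} Davenport, M.A., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. \emph{Inf. Inference} \textbf{3} 189--223.

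\bibitem{DMR} Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one-bit quantization. \emph{Ann. Statist.} \textbf{50} 3538--3562.

\bibitem{DR} Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} \textbf{9} 211--407.

\bibitem{POET} Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. Ser. B} \textbf{75} 603--680.

\bibitem{FLW} Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. \emph{Ann. Statist.} \textbf{46} 1383--1414.

\bibitem{FM} Franks, C. and Moitra, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. In \emph{Proc. 33rd Conference on Learning Theory}.

\bibitem{HLPS} Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. In \emph{Proc. 51st ACM Symposium on Theory of Computing}.

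\bibitem{HL} Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. \emph{Bernoulli} \textbf{23} 23--57.

\bibitem{Hoe} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

\bibitem{KT} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} \textbf{78} 2021--2042.

\bibitem{LMS} Lindskog, F., McNeil, A. and Schmock, U. (2003). Kendall's tau for elliptical distributions. In \emph{Credit Risk: Measurement, Evaluation and Management} 149--156. Heidelberg: Physica-Verlag.

\bibitem{LHZ} Liu, H., Han, F. and Zhang, C.-H. (2012). Transelliptical graphical models. In \emph{Adv. Neural Inf. Process. Syst.} \textbf{25}.

\bibitem{MZ} Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. Preprint, arXiv:1403.6195.

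\bibitem{Tro} Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12} 389--434.

\bibitem{Ver} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing} 210--268. Cambridge: Cambridge Univ. Press.

\bibitem{WZ} Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. \emph{Bernoulli} \textbf{22} 1184--1226.

\bibitem{Wit} Witsenhausen, H.S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} \textbf{28} 100--113.

\bibitem{TZ} Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. Preprint, arXiv:2612.30003.

\end{thebibliography}
\end{document}
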